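# Trading Bin Sizes for Colors in the Variable-Sized Bin Packing Problem With Color Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variable-sized bin packing with $k$ bin sizes, where each bin may hold at most $p$ colors and the list has a bounded number of colors. We ask how much the color constraint increases the optimal cost, asymptotically and in the worst case, and how far a good choice of bin sizes can reduce this increase. With evenly spaced sizes, the relative increase is $\Theta(1/(k+2^p))$. With the best sizes, it is $1/(k2^p)$ up to a factor $O(p\log(k2^p))$. This factor cannot be replaced by a constant: for fixed $k$ and sufficiently large $p$, every choice of sizes gives an increase of order $2^{-p}$, with constants independent of $k$.

## 1 Introduction

In the Variable-Sized Bin Packing Problem with Color Constraints (VBPCC) we are given a list $L$ of items, each with a size $s_e\in(0,1]$ and a color. We also have an unlimited supply of bins with sizes in $W=\{w_1<\dots<w_k=1\}$. A bin costs its size and may receive items of at most $p$ colors. For $0<z\le1$, let $w(z)$ be the smallest element of $W$ that is at least $z$. We write $\mathrm{OPT}_p(L)$ for the optimal cost, and $\mathrm{OPT}_\infty(L)$ for the optimal cost with the same bin sizes when colors are ignored.

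The problem was introduced by Dawande, Kalagnanam and Sethuraman [5]. Xavier and Miyazawa [14] pointed out that two steps of the analysis in [5] overlook the colors, and gave an APTAS for lists with at most a constant number $C$ of colors. For class constrained bin packing with identical bins, see also Epstein, Imreh and Levin [8].

In these works $W$ and $p$ are given. We ask whether one can make up for the other: can more bin sizes compensate for fewer colors per bin? Define the *price* $\pi(W,p)$ as the infimum of the numbers $\pi\ge0$ such that, for every $C$, there is a constant $K=K(W,p,C,\pi)$ with

$$\mathrm{OPT}_p(L)\le(1+\pi)\,\mathrm{OPT}_\infty(L)+K$$

for all lists $L$ with at most $C$ colors. Let $\pi^*(k,p)$ be the infimum of $\pi(W,p)$ over all sets $W$ of $k$ sizes. The sizes are chosen before the list is known. A new size makes both optima cheaper, so it is not obvious that it reduces the price.

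We prove three results. First, for evenly spaced sizes $U_k=\{1/k,2/k,\dots,1\}$, the two resources only add (Theorem 4.3):

$$\frac1{32(k+2^p)}\le\pi(U_k,p)\le\frac4{k+2^p}.$$

Second, for well chosen sizes they multiply, up to logarithmic factors (Theorems 3.4 and 4.2):

$$\frac1{128\,k2^p}\le\pi^*(k,p)\le O\!\left(\frac{p\log(k2^p)}{k2^p}\right).$$

In this sense, one more color per bin is worth doubling the number of bin sizes. For $p\ge4$, random sizes attain the upper bound. For example, with $k=2^p$ the price is $\Theta(2^{-p})$ for evenly spaced sizes and $O(p^24^{-p})$ for random ones.

Third, for every $k$ and all sufficiently large $p$, we have $\pi^*(k,p)\ge2^{-p}/64$ (Theorem 4.5). So the formula $\Theta(1/(k2^p))$ is false, and some unbounded correction is needed. We do not determine the exact correction, and our proof does not say how large $p$ must be in terms of $k$.

## 2 Earlier Bounds and the Exchange Argument

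The closest earlier results concern either one class per bin or one capacity.

For $p=1$ and one bin size, the price is related to the price of clustering [1, 7]. Csirik [4] showed that a well chosen second bin size improves the ratio of the Harmonic algorithm, which packs one size class per bin.

For a single knapsack, Kohli and Krishnamurti [12] determined the loss from using only one item type. Chirkov and Shevchenko [3] gave bounds for several types (see also [2]). Kuhlmann, Oertel and Weismantel [13] proved that the error of sparse integer approximations decreases exponentially with the number of types.

We claim no novelty for the order $2^{-p}$ with one bin size, or for the order $1/k$ with $p=1$. We know of no earlier bound that improves with $k$ and $p$ jointly.

In this section we recall the pigeonhole exchange behind the order $2^{-p}$. It goes back to Eisenbrand and Shmonin [6], and was applied to the contents of a bin by Jansen, Klein and Verschae [11].

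A *system* is a finite set of item types with sizes $s_e\in(0,1]$ and weights $v_e\ge0$. A *pattern* is a nonzero vector $x$ of nonnegative integers, indexed by the types, with $s\cdot x\le1$. It is *$j$-sparse* if it has at most $j$ nonzero entries. Let

$$R_j=\max\left\{\frac{v\cdot x}{w(s\cdot x)}:\ x\text{ is a $j$-sparse pattern}\right\},$$

and let $R_\infty$ be the maximum over all patterns. For a vector $g$ and a set $S$ of indices, we write $g(S)=\sum_{i\in S}g_i$.

Suppose that $j\ge2$, $0<\lambda<1$ and $R_{j-1}<(1-\lambda)R_j$. Scale the weights so that $R_j=1$, and take a $j$-sparse pattern $x$ attaining $R_j$. It uses exactly $j$ types, which we number by $[j]=\{1,\dots,j\}$. We call the $x_i$ copies of type $i$ the $i$-th *piece*. This piece has size $b_i=s_ix_i$ and weight $g_i=v_ix_i$. With $\omega=w(s\cdot x)$, we have

$$b([j])\le g([j])=\omega. \tag{1}$$

**Lemma 2.1** *In this situation, $|g(S)-g(T)|>\lambda\omega$ for all distinct $S,T\subseteq[j]$.*

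*Proof.* After removing their intersection, we may assume that $S$ and $T$ are disjoint. Name them so that $b(S)\le b(T)$. Then $T$ is nonempty. Delete the pieces in $T$ and double those in $S$. The result has at most $j-1$ types and fits in a bin of size $\omega$. Hence its weight $\omega-g(T)+g(S)$ is less than $(1-\lambda)\omega$. □

**Corollary 2.2** *For every $W$ and every system, $R_{j-1}\ge\big(1-\frac1{2^j-1}\big)R_j$ for $j\ge2$, and $R_p\ge(1-2^{-p})R_\infty$.*

*Proof.* The interval $[0,\omega]$ cannot contain $2^j$ numbers whose pairwise distances exceed $\omega/(2^j-1)$. This gives the first claim. The second follows from

$$\prod_{j=p+1}^J\frac{2^j-2}{2^j-1}=\frac{1-2^{-p}}{1-2^{-J}}.\qquad□$$

This argument always returns to the bin of size $\omega$, so it gains nothing from the other sizes. We will use Lemma 2.1 differently. The subset weights are numerous and well separated, so we can hope that one of them lies just below another bin size.

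## 3 An Upper Bound for the Price

In the next subsection we reduce the price to a statement about patterns. In the following one we choose the bin sizes.

### 3.1 From Patterns to Packings with Linear Rounding

The algorithm in Figure 1 uses the linear rounding of Fernandez de la Vega and Lueker [9], applied to each color separately as in [14].

> **ALGORITHM** $\mathrm A(L,\varepsilon)$, where $0<\varepsilon<1/4$
>
> 1. Let $\delta=\varepsilon w_1$. In each color, glue the items smaller than $\delta$ into chunks with size in $[\delta,2\delta)$. Pack the remainder of each color, whose size is less than $\delta$, in its own bin. Let $L_1$ be the list of chunks and unglued items of size at least $\delta$.
> 2. Sort the $n_c$ items of each color $c$ in $L_1$ by non-increasing size. Split them into consecutive groups of $\lceil\varepsilon\delta n_c\rceil$ items, the last group possibly smaller.
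> 3. Pack each item of the first group of each color in its own bin. Round every other item up to the largest size in its group. Call the rounded list $L_2$.
> 4. Take the groups of $L_2$ as types, with demand vector $d$. Find a basic optimal solution of $\min\{\sum_xw(s\cdot x)y_x:\sum_xy_xx\ge d,\ y\ge0\}$, where $x$ ranges over the $p$-sparse patterns.
> 5. Round $y$ up and place the original items in the resulting bins.

*Figure 1: Algorithm to obtain a packing with at most $p$ colors per bin.*

**Lemma 3.1** *Let $\rho\ge1$. If $R_\infty\le\rho R_p$ for every system, then $\pi(W,p)\le\rho-1$.*

*Proof.* Each type has one color, so the algorithm respects the color constraint. Write $O=\mathrm{OPT}_\infty(L)$.

An optimal unconstrained packing of $L$ has at most $O/w_1$ bins. In each bin, delete the items smaller than $\delta$, and insert chunks until the deleted size is reached or the chunks run out. All chunks are placed. Removing the last chunk from each bin restores feasibility. The removed chunks have total size at most $2\delta O/w_1=2\varepsilon O$, so First Fit packs them in at most $4\varepsilon O+1$ unit bins. Thus

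$$\mathrm{OPT}_\infty(L_1)\le(1+4\varepsilon)O+1.$$

Each rounded group fits in the places of the preceding group, so $\mathrm{OPT}_\infty(L_2)\le\mathrm{OPT}_\infty(L_1)$. Since $\delta|L_1|\le O$, the bins opened in steps 1 and 3 cost at most $\varepsilon O+2C$.

The dual of the program in step 4 maximizes $v\cdot d$ over the weights $v\ge0$ with $R_p\le1$. For such weights, every bin has weight at most $\rho$ times its cost. Summing over an optimal unconstrained packing of $L_2$ gives $v\cdot d\le\rho\,\mathrm{OPT}_\infty(L_2)$.

There are at most $C\lceil1/(\varepsilon\delta)\rceil$ types, so rounding up a basic solution adds at most this amount to the cost. The total is at most $(\rho(1+4\varepsilon)+\varepsilon)O$ plus a constant independent of $L$. Since $\varepsilon$ is arbitrary, the lemma follows. □

**Corollary 3.2** *For every $W$ we have $\pi(W,p)\le1/(2^p-1)$. Moreover, $\pi(U_k,p)\le2/k$.*

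*Proof.* The first bound follows from Corollary 2.2 and Lemma 3.1.

For the second, take a type $e$ and let $m=\lfloor1/s_e\rfloor$. Then $ms_e>1/2$, so $w(ms_e)\le(1+2/k)ms_e$. Therefore $v_e\le(1+2/k)R_1s_e$ for every type. This gives $R_\infty\le(1+2/k)R_1\le(1+2/k)R_p$, and Lemma 3.1 applies. □

### 3.2 Choosing the Bin Sizes

Let $k\ge2$. Let $W$ consist of $1$ and of $k-1$ independent uniform points of $(1/4,1)$. For $j\ge5$, put

$$\lambda_j=\frac{1000\,j\ln(k2^j)}{k2^j}.$$

Call $j\ge5$ *relevant* if $\lambda_j<1/(2^j-1)$. For a relevant $j$, let $n=\lceil8/\lambda_j\rceil$, so that $n\le10/\lambda_j$. The intervals $[l/n,(l+1)/n)$, with $l$ an integer, are called *cells*.

For vectors $g,h\in\mathbb R^j$ and a real number $c$, define

$$\mathcal F(g,h,c)=\{S\subseteq[j]:\ |S|\le j-2,\ \ h(S)\ge0,\ \ 1/4<c+g(S)\le1\}.$$

The *target* of $(g,h,c)$ is the union, over $S\in\mathcal F(g,h,c)$, of the cells with index $l=\lceil n(c+g(S))\rceil$. A target is *large* if it has at least $2^{j-3}$ distinct cells.

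The next lemma is a sampling argument in the style of $\varepsilon$-nets [10].

**Lemma 3.3** *With probability at least $1-2^{-24}$, the set $W$ meets every large target of every relevant $j$.*

*Proof.* Fix a relevant $j$ and put $Q=k2^j$. Then $n\le Q/(100j\ln Q)$.

A target is determined by the signs of the affine functions

$$h(S),\qquad c+g(S)-\tfrac14,\qquad c+g(S)-\tfrac ln\qquad(S\subseteq[j],\ 0\le l\le n).$$

These are $M=2^j(n+3)$ functions of $2j+1$ variables. A family of $M$ affine functions on $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom Mi\le(2M+1)^d$ sign vectors. Since $2M+1\le k2^{2j+2}\le Q^3$, there are at most $Q^{6j+3}\le Q^{7j}$ targets.

A target that contains the point $1$ meets $W$. Any other large target lies in $(1/4,1)$ and has length at least $2^{j-3}/n$. Each random size falls in it with probability at least $2^j/(6n)$. So it is missed with probability at most

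$$\exp\left(-\frac{(k-1)2^j}{6n}\right)\le\exp\left(-\frac Q{12n}\right)\le Q^{-8j}.$$

The total failure probability is at most $\sum_{j\ge5}(k2^j)^{-j}<2^{-24}$. □

**Theorem 3.4** *For all $k,p\ge1$,*

$$\pi^*(k,p)=O\!\left(\frac{p\log(k2^p)}{k2^p}\right),$$

*with an absolute constant. For $k\ge2$, with probability at least $1-2^{-24}$, the random set $W$ attains this bound for all $p\ge4$ simultaneously.*

*Proof.* The cases $k=1$ and $p\le3$ follow from Corollary 3.2. Otherwise, let $W$ have the property in Lemma 3.3, and fix a system. We claim that

$$R_{j-1}\ge(1-\lambda_j)R_j\quad\text{for every relevant }j. \tag{2}$$

Suppose that (2) fails, and write $\lambda=\lambda_j$. Scale the weights and form the pieces as in Section 2. Put $h_i=g_i-b_i$.

By (1), $h([j])\ge0$. So for every $S\subseteq[j]$, either $S$ or its complement has nonnegative $h$-value. Only $j+1$ sets have more than $j-2$ elements. Hence at least $2^{j-1}-j-1\ge2^{j-2}$ sets $S$ satisfy $|S|\le j-2$ and $h(S)\ge0$. There are two cases.

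*Case 1: at least $2^{j-3}$ of these sets have $g(S)>1/2$.* Put $c=0$. Since $g(S)\le\omega\le1$, all these sets belong to $\mathcal F(g,h,c)$.

*Case 2: at least $2^{j-3}$ of these sets have $g(S)\le1/2$.* One of them is nonempty, and it contains a piece $i$ with $h_i\ge0$. So $0<b_i\le g_i\le1/2$. Put $m=\lfloor1/(2g_i)\rfloor$ and $c=mg_i$. Then $1/4<c\le1/2$, and again all these sets belong to $\mathcal F(g,h,c)$.

Since $\omega>1/4$, Lemma 2.1 shows that the numbers $c+g(S)$ have pairwise distances greater than $\lambda/4\ge2/n$. Distinct sets therefore give distinct cells, and the target of $(g,h,c)$ is large.

By the choice of $W$, some $w\in W$ lies in the cell of some $S\in\mathcal F(g,h,c)$. With $z=c+g(S)$, we get

$$z\le w<z+2/n\le z+\lambda/4<(1+\lambda)z.$$

Take the pieces in $S$ and, in Case 2, add $m$ further copies of piece $i$. This collection has at most $j-1$ types and has weight $z$. Its size is at most $z$, because $h(S)\ge0$ and, in Case 2, $h_i\ge0$. So it fits in the bin of size $w$, and

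$$R_{j-1}\ge z/w>1/(1+\lambda)>1-\lambda.$$

This contradicts our assumption and proves (2).

Let $\mu_j=\min\{\lambda_j,1/(2^j-1)\}$. By (2) and Corollary 2.2, $R_{j-1}\ge(1-\mu_j)R_j$ for all $j\ge5$. For $p\ge4$ we have $\sum_{j>p}\mu_j\le1/2$, and so

$$R_\infty\le\Big(1+2\sum_{j>p}\mu_j\Big)R_p.$$

Finally, $\sum_{j>p}\mu_j\le\sum_{j>p}\lambda_j=O\big(p\log(k2^p)/(k2^p)\big)$. Lemma 3.1 completes the proof. □

## 4 Lower Bounds for the Price

All our lower bounds come from one construction with $p+1$ colors. We first describe it, and then choose its parameters in three ways.

### 4.1 A Family of Instances

Let $0<\Delta\le u$. We say that $u$ *avoids $W$ with margin $\Delta$* if, for every $w\in W$, no positive multiple of $u$ lies in $[1-w,\,1-w+\Delta)$.

The construction starts from the usual example for sparse knapsack solutions, whose sizes are powers of two. We use two such families. This lets the unit $u$ be much larger than $2^{-p}$, which we need in Section 4.3.

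**Lemma 4.1** *Let $p=r+t$, with integers $r\ge1$ and $t\ge0$, and let $u\le2^{-\max\{r,t\}-2}$. If $u$ avoids $W$ with margin $\Delta$, then $\pi(W,p)\ge\Delta\,2^{-t-2}$.*

*Proof.* Put

$$A=2^r-1,\qquad B=2^t-1,\qquad q=\lfloor2^{-t-2}/u\rfloor,\qquad\kappa=2\Delta,\qquad\lambda=\kappa qu.$$

Then $q\ge1$ and $2^{-t-3}<qu\le2^{-t-2}$. Consequently $uA<1/4$, $quB<1/4$ and

$$\Delta2^{-t-2}<\lambda\le\kappa/4.$$

For a small $\eta>0$, consider the following $p+1$ items, all of different colors.

| Item | Size | Weight |
|---|---|---|
| first family, $0\le i<r$ | $2^iu+\eta^2$ | $(1-\kappa)2^iu$ |
| second family, $0\le i<t$ | $2^i(qu+\eta)+\eta^2$ | $2^iqu$ |
| top item | $1$ minus the other sizes | $1+\lambda$ minus the other weights |

For small $\eta$, the top item is larger than $1/2$. Let $L$ contain $N$ copies of each item. Then $\mathrm{OPT}_\infty(L)\le N$, and $L$ has total weight $(1+\lambda)N$.

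We show that a bin of size $w$ with at most $p$ colors has weight at most $w$. This gives $\mathrm{OPT}_p(L)\ge(1+\lambda)N$ for every $N$, and proves the lemma.

If the bin has no top item, its weight is at most the size of its contents. So suppose that it has a top item, necessarily only one. Let $\alpha$ and $\beta$ be the sums of the numbers $2^i$ over its items of the first and second family, respectively. Let $\nu$ be the number of its items other than the top item. Define the integer

$$j=(A-\alpha)+q(B-\beta).$$

The contents of the bin have

$$\text{size}=1-ju+(\beta-B)\eta+(\nu-p)\eta^2,\qquad\text{weight}=1+\lambda-ju+\kappa u(A-\alpha).$$

There are finitely many bin sizes, and $\nu\le1/u$ leaves finitely many possible contents. We may therefore fix $\eta$ so small that every such bin satisfies the following two conditions:

- $w\ge1-ju$, and in particular $j\ge0$;
- if $j=0$, then either $\beta<B$, or $\beta=B$ and $\nu\le p$.

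Suppose that $j\ge1$. Since $ju\ge1-w$, avoidance gives $ju\ge1-w+\Delta$. The weight is at most

$$1-ju+\lambda+\kappa uA\le1-ju+\kappa/2=1-ju+\Delta\le w.$$

Suppose that $j=0$ and $\beta<B$. Then $w=1$ and $\alpha-A\ge q$. The weight is at most $1+\lambda-\kappa uq=1$.

Finally, suppose that $j=0$, $\beta=B$ and $\nu\le p$. Then $\alpha=A$. A sum of powers of two equal to $2^r-1$ has at least $r$ terms, with equality only for the binary expansion. Indeed, merging two equal terms shortens the sum, and repeated merging ends at the binary expansion. The same holds for $2^t-1$. As $\nu\le r+t$, the bin contains one copy of every item. It then has $p+1$ colors, which is not allowed. □

### 4.2 Arbitrary Sizes and Evenly Spaced Sizes

**Theorem 4.2** *For every $p\ge1$ and every set $W$ of $k$ sizes, $\pi(W,p)\ge1/(128\,k2^p)$.*

*Proof.* Put $U=2^{-p-2}$ and $\Delta=U/(8k)$. Choose $u$ uniformly in $[U/2,U]$. Fix $w\in W$ and let $D=1-w$. We bound the probability that some positive multiple $ju$ lies in $[D,D+\Delta)$.

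If $D<\Delta$, this is impossible, since $2\Delta<U/2$. If $D\ge\Delta$, the integer $j$ must satisfy $D/U\le j<4D/U$. There are at most $4D/U$ such integers, and each has probability at most $2\Delta/(jU)\le2\Delta/D$. So the probability is at most $8\Delta/U=1/k$.

The size $w=1$ contributes nothing, so the total probability is at most $(k-1)/k<1$. Hence some $u$ avoids $W$ with margin $\Delta$. Lemma 4.1 with $r=p$ and $t=0$ gives $\pi(W,p)\ge\Delta/4$. □

**Theorem 4.3** *For all $k,p\ge1$,*

$$\frac1{32(k+2^p)}\le\pi(U_k,p)\le\frac4{k+2^p}.$$

*Proof.* By Corollary 3.2, $\pi(U_k,p)\le2/\max\{k,2^p\}$, which gives the upper bound.

For the lower bound, let $y=k\lceil2^{p+2}/k\rceil+1/2$. Then $2^{p+2}\le y\le4(k+2^p)$. For $1\le i<k$, the fractional part of $yi/k$ is $i/(2k)$, which lies in $(0,1/2)$. Therefore no positive integer lies in $[yi/k,\,yi/k+1/2)$ for any $0\le i<k$.

This says that $u=1/y$ avoids $U_k$ with margin $u/2$. Lemma 4.1 with $r=p$ and $t=0$ gives $\pi(U_k,p)\ge1/(8y)$. □

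### 4.3 A Fixed Number of Sizes

A few sizes close to $1$ can rule out a wide margin for every $u$ of order $2^{-p}$. We now show that a fixed number of sizes cannot do this at all scales. The proof is a compactness version of the Kronecker–Weyl argument. We write $\{z\}$ for the fractional part of $z$.

**Lemma 4.4** *For every $d$ there is a number $\Lambda(d)$ with the following property. For all positive $f_1,\dots,f_d$ and $Y$, some $y\in[Y,\Lambda(d)Y]$ satisfies $0<\{yf_i\}<1/2$ for every $i$.*

*Proof.* By scaling, we may take $Y=1$. Suppose that for each integer $\ell\ge2$ there is a positive vector $f^{(\ell)}$ for which no $y\in[1,\ell]$ works. Pass to a subsequence along which $|m\cdot f^{(\ell)}|$ converges in $[0,\infty]$ for every $m\in\mathbb Z^d$.

The vectors $m$ with limit $0$ form a subgroup $\Gamma$ of $\mathbb Z^d$. Since $\Gamma$ is finitely generated, we can choose $T_\ell\to\infty$, with $2\le T_\ell\le\ell$, such that $T_\ell\,(m\cdot f^{(\ell)})\to0$ for all $m\in\Gamma$.

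If $f_i^{(\ell)}\to0$, then for large $\ell$ the $i$-th condition holds throughout $[1,T_\ell]$. Discard these coordinates, and restrict $\Gamma$ to the vectors supported on the others. If no coordinate remains, we already have a contradiction. So we may assume that every $f_i^{(\ell)}$ is bounded away from $0$.

Now $\Gamma$ contains no nonzero nonnegative vector. Neither does its real span, because this span is a rational subspace. By Gordan's theorem of the alternative, some strictly positive vector $\xi$ is orthogonal to $\Gamma$.

Let $H$ be the closed subgroup of $(\mathbb R/\mathbb Z)^d$ annihilated by $\Gamma$. A small positive multiple of $\xi$ lies in $H$ and in the open cube $(0,1/2)^d$. This cube therefore has positive measure under the Haar measure of $H$.

Choose $y$ uniformly in $[1,T_\ell]$, and consider the distribution of $yf^{(\ell)}$ modulo $1$. Its Fourier coefficient at $m$ tends to $1$ if $m\in\Gamma$. If $m\notin\Gamma$, the coefficient is $O\big(1/(T_\ell\,|m\cdot f^{(\ell)}|)\big)$ and tends to $0$. These limits are the Fourier coefficients of the Haar measure of $H$, so the distributions converge weakly to that measure.

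For large $\ell$, the open cube thus has positive probability. Some $y\in[1,\ell]$ works, a contradiction. □

**Theorem 4.5** *For every $k$ there is $p_0(k)$ such that, for all $p\ge p_0(k)$ and every set $W$ of $k$ sizes,*

$$\frac{2^{-p}}{64}\le\pi(W,p)\le\frac1{2^p-1}.$$

*Proof.* The upper bound is in Corollary 3.2.

For the lower bound, take $p_0(k)\ge2$ so large that $2^{\lfloor p/2\rfloor}\ge\Lambda(k-1)$ for $p\ge p_0(k)$, where $\Lambda(0)=1$. Apply Lemma 4.4 to the numbers $1-w$, for $w\in W\setminus\{1\}$, with $Y=2^{\lceil p/2\rceil+2}$. We obtain $y\in[Y,2^{p+2}]$ such that every $\{y(1-w)\}$ with $w\ne1$ lies in $(0,1/2)$. Hence $u=1/y$ avoids $W$ with margin $u/2$.

Let $r=\lfloor\log_2y\rfloor-2$ and $t=p-r$. Then $0\le t\le r$ and $2^{-r-3}<u\le2^{-r-2}$. Lemma 4.1 gives

$$\pi(W,p)\ge u\,2^{-t-3}>2^{-p-6}.\qquad□$$

## References

[1] Y. Azar, Y. Emek, R. van Stee, and D. Vainstein. The price of clustering in bin-packing with applications to bin-packing with delays. In *Proceedings of SPAA*, 2019.

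[2] A. Yu. Chirkov, D. V. Gribanov, and N. Yu. Zolotykh. On the proximity of the optimal values of the multi-dimensional knapsack problem with and without the cardinality constraint. arXiv:2004.08589, 2020.

[3] A. Yu. Chirkov and V. N. Shevchenko. On the approximation of an optimal solution of the integer knapsack problem by optimal solutions of the integer knapsack problem with a restriction on the cardinality. *Diskretn. Anal. Issled. Oper., Ser. 2*, 13(2):56–73, 2006.

[4] J. Csirik. An on-line algorithm for variable-sized bin packing. *Acta Informatica*, 26:697–709, 1989.

[5] M. Dawande, J. Kalagnanam, and J. Sethuraman. Variable sized bin packing with color constraints. *Electronic Notes in Discrete Mathematics*, 7:154–157, 2001.

[6] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34:564–568, 2006.

[7] L. Epstein. On bin packing with clustering and bin packing with delays. arXiv:1908.06727, 2019.

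[8] L. Epstein, C. Imreh, and A. Levin. Class constrained bin packing revisited. *Theoretical Computer Science*, 411:3073–3089, 2010.

[9] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.

[10] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

[11] K. Jansen, K.-M. Klein, and J. Verschae. Closing the gap for makespan scheduling via sparsification techniques. arXiv:1604.07153, 2016.

[12] R. Kohli and R. Krishnamurti. A total-value greedy heuristic for the integer knapsack problem. *Operations Research Letters*, 12:65–71, 1992.

[13] S. Kuhlmann, T. Oertel, and R. Weismantel. Sparse approximation in lattices and semigroups. arXiv:2410.23990, 2024.

[14] E. C. Xavier and F. K. Miyazawa. An APTAS for the variable-sized bin packing problem with color constraints. Technical Report IC-05-15, Instituto de Computação, Universidade Estadual de Campinas, 2005.
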